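\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbf K}
\newcommand{\mH}{\mathcal H}
\newcommand{\mI}{\mathcal I}
\newcommand{\mC}{\mathcal C}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
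\DeclareMathOperator{\inte}{int}

\title{Non-SOS certificates for nonnegative polynomials\\ under polynomial matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo proved that a polynomial which is strictly positive on a compact spectrahedron with nonempty interior is a combination of Kronecker powers of the defining matrix, with positive semidefinite coefficients. This paper removes strict positivity. We prove that a nonnegative polynomial, with an arbitrary zero set, has such a representation if and only if it has one to every order along its zero set. If the zeros satisfy strict complementarity and second order sufficiency, a representation exists exactly when they are extreme points. The second result has a counterpart for nonlinear polynomial matrix inequalities (PMIs). We also remove compactness, at the price of a multiplier: a certificate of Stengle type exists exactly when the polynomial satisfies a midpoint doubling inequality. Our main tool is a Nullstellensatz for Kronecker powers that uses no sums of squares (SOS). As an application, we determine when the associated semidefinite relaxations are exact for generic objectives. In particular, they are exact for generic concave minimization.
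\end{abstract}

\section{Introduction}

A Positivstellensatz expresses the positivity of a polynomial $f\in\RR[x]:=\RR[x_1,\ldots,x_n]$ on a semialgebraic set by an algebraic identity. Searching for such identities leads to convex relaxations of polynomial optimization problems. Theorems about strictly positive polynomials show that these relaxations converge. Whether they are exact is a question about polynomials with zeros, since the objective minus its minimum always has a zero.

For certificates built from SOS, zeros have been studied in depth. The Krivine--Stengle theorem \cite{Kr,St} certifies every nonnegative polynomial if a multiplier is allowed. On compact sets, Scheiderer \cite{Sch} extended Schm\"udgen's multiplier-free theorem \cite{Schm} by a local--global principle for polynomials with finitely many zeros. Marshall \cite{Mar} derived second order criteria from this principle, and Nie \cite{Nie} deduced generic finite convergence of the moment-SOS hierarchy. Huang and Nie \cite{HN} treated finite convergence under matrix constraints.

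For non-SOS certificates and scalar constraints, the basic results are those of Krivine \cite{Kr} and Handelman \cite{H85,H88}. Criteria allowing zeros in Archimedean semirings were given by Schweighofer \cite{Schw}, by Burgdorf, Scheiderer and Schweighofer \cite{BSS}, and by Scheiderer and Tan \cite{ST}. Castle, Powers and Reznick \cite{CPR} settled the case of the simplex. Motzkin and Straus \cite{MS} studied the divisors of polynomials with nonnegative coefficients, and Einsiedler and Tuncel \cite{ET} characterized the ideals containing such a polynomial. For noncompact semiring results, which impose conditions at infinity, see \cite{BSTW,Fr,SS}.

Now let $G(x)$ be a symmetric $q\times q$ polynomial matrix, and put
\begin{equation}\label{eq:H}
\K:=\{x\in\RR^n\mid G(x)\succeq0\},\qquad
\mH(G):=\Big\{\sum_{k=0}^m\big\langle\Lambda_k,G^{\otimes k}\big\rangle\ \Big|\ m\in\N,\ \Lambda_k\succeq0\Big\},
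\end{equation}
where $G^{\otimes0}=1$. Guo \cite{Guo} introduced this cone. He proved that it contains every polynomial strictly positive on $\K$, provided that $G$ is linear and $\K$ is compact with nonempty interior. He proved a similar theorem for nonlinear $G$, using the dilated matrix $\diag(G,I_q-G)$. He also found a facial obstruction to representing polynomials with zeros, and observed numerically that some zeros at extreme points do no harm. Recent quantitative work on related certificates \cite{HVZ,ZKSP} gives degree and error bounds that require a positive margin. In general, $\mH(G)$ is neither a finitely generated semiring nor a preordering, so the known descriptions of nonnegative polynomials for those two kinds of cones do not apply to it.

\vskip5pt
\noindent{\itshape Contributions.}
We replace strict positivity and compactness by conditions that are necessary and sufficient. Write $Z(f)$ for the zero set of $f$ in $\K$.

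(i) Let $G$ be linear, let $\K$ be compact with nonempty interior, and let $f\ge0$ on $\K$. Let $\fa$ be the ideal generated by the elements of $\mH(G)$ that vanish on $Z(f)$. We prove that
\[
f\in\mH(G)\iff f\in\mH(G)+\fa^k\ \text{ for all }k\ge1
\]
(Theorem~\ref{th:main}). Guo's theorem is the case $Z(f)=\emptyset$, where $\fa=\RR[x]$. If $Z(f)$ is finite, the condition concerns only the jets of $f$ at each zero separately (Corollary~\ref{cor:finite}).

(ii) Let $\K$ be a spectrahedron with nonempty interior and without lines, possibly unbounded. We show that a polynomial $f\neq0$ has a certificate
\[
\sigma f=(\det G)^N+\tau,\qquad \sigma,\tau\in\mH(G)[f^2],
\]
if and only if $0\le f(x)\le\gamma f(\frac{x+y}2)$ for some constant $\gamma$ and all $x,y\in\K$ (Theorem~\ref{th:doubling}). Here $G$ is normalized to be positive definite on $\inte\K$. Both (i) and (ii) rest on a Nullstellensatz that holds for nonlinear $G$ as well (Theorem~\ref{th:null}).

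(iii) For linear and nonlinear $G$, we give explicit criteria at zeros that satisfy strict complementarity and second order sufficiency (Theorem~\ref{th:regular}). In the linear case, $f\in\mH(G)$ if and only if these zeros are extreme points of $\K$. This theorem contains both the linear and the nonlinear Positivstellensatz of \cite{Guo}.

(iv) On a compact spectrahedron, after almost any linear perturbation of the objective, Guo's relaxations are exact if and only if all minimizers are extreme points (Theorem~\ref{th:generic}).

\vskip5pt
Section~\ref{sec:pre} fixes notation and states the known results that we use. Section~\ref{sec:pos} proves (i)--(iii), and Section~\ref{sec:app} proves (iv). Section~\ref{sec:con} lists what remains open.

\section{Notation and preliminaries}\label{sec:pre}

We write $\N=\{0,1,2,\ldots\}$ and $\langle X,Y\rangle=\tr(X^\T Y)$. For $u\in\RR^n$, let $\fm_u\subset\RR[x]$ be the ideal of polynomials vanishing at $u$. We abbreviate $\mH(G)$ to $\mH$. Its elements are the finite sums of polynomials $v^\T G^{\otimes k}v$ with $v\in\RR^{q^k}$. It is a semiring: it contains $0$ and $1$ and is closed under sums and products. It is unchanged by constant invertible congruences of $G$. Antisymmetric tensors $v$ show that $\det(V^\T GV)\in\mH$ for every real matrix $V$ with $q$ rows. By $\mH[g]$ we mean the set of finite sums $\sum_ks_kg^k$ with $s_k\in\mH$.

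\begin{assumption}\label{as:gen}
The entries of $G$ generate the $\RR$-algebra $\RR[x]$. Equivalently, $\RR[x]=\mH-\mH$.
\end{assumption}

\begin{assumption}\label{as:arch}
The semiring $\mH$ is Archimedean: for every $h\in\RR[x]$ there is $N\in\N$ with $N\pm h\in\mH$.
\end{assumption}

By \cite[Section 3.1]{Guo}, Assumption~\ref{as:arch} holds if $G$ is linear and $\K$ is compact with nonempty interior. By \cite[Section 3.2]{Guo}, it holds for $\diag(G,I_q-G)$ if Assumption~\ref{as:gen} holds, $\K$ is compact and $G\preceq I_q$ on $\K$. We always use the definition \eqref{eq:H}, so the nonlinear cone of \cite{Guo} is obtained by taking the dilated matrix as our $G$.

Let $\mathcal S\supseteq\RR_+$ be a semiring in a commutative $\RR$-algebra $\mathcal A$. For $a\in\mathcal S$, put
\[
O(a):=\{h\in\mathcal A\mid Na\pm h\in\mathcal S\text{ for some }N\in\N\}.
\]
Then $O(1)$ is a subalgebra, and $O(a)$ is an ideal if $\mathcal S$ is Archimedean \cite[Proposition 3.2]{BSS}. In that case, an ideal generated by $s_1,\ldots,s_l\in\mathcal S$ lies in $O(s_1+\cdots+s_l)$. We use the method of pure states, which goes back to Effros, Goodearl, Handelman and Shen, in the following form.

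\begin{theorem}[{\cite[Theorem 2.5, Proposition 4.1, Corollary 4.12]{BSS}}]\label{th:BSS}
Let $\mathcal S$ be Archimedean, let $a\in\mathcal S$, and let $\mI$ be an ideal with $a\in\mI\subseteq O(a)$. If $f\in\mI\setminus\mathcal S$, then there are an algebra homomorphism $\varphi:\mathcal A\to\RR$, nonnegative on $\mathcal S$, and a linear map $\psi:\mI\to\RR$, nonnegative on $\mathcal S\cap\mI$, such that
\[
\psi(a)=1,\qquad \psi(f)\le0,\qquad \psi(gh)=\varphi(g)\psi(h)\quad(g\in\mathcal A,\ h\in\mI).
\]
\end{theorem}

\begin{corollary}\label{cor:BSS}
Let Assumption~\ref{as:arch} hold. Let $a\in\mH$, and let $\mI\subseteq O(a)$ be an ideal containing $a$ and $f$, where $f>0$ on $\K\setminus Z(a)$. Suppose that $\psi(f)>0$ whenever $u\in Z(a)$ and $\psi:\mI\to\RR$ is linear, is nonnegative on $\mH\cap\mI$, vanishes on $\fm_u\mI$ and has $\psi(a)=1$. Then $f\in\mH$.
\end{corollary}
\begin{proof}
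Otherwise, take $\varphi$ and $\psi$ from Theorem~\ref{th:BSS}. Then $\varphi$ is evaluation at a point $u\in\K$. The hypothesis excludes $a(u)=0$. Hence $a(u)\psi(f)=\psi(af)=f(u)>0$, which contradicts $\psi(f)\le0$.
\end{proof}

We also need three classical facts on valuations. For a place $\lambda$ of a field, the valuation ring is $\{\lambda\neq\infty\}$ and its maximal ideal is $\{\lambda=0\}$.
\begin{itemize}
\item[(V1)] (Chevalley, see \cite[Theorem 5.21]{AM}.) A homomorphism from a subring of a field $E$ to $\CC$ extends to a place $E\to\CC\cup\{\infty\}$.
\item[(V2)] (Baer--Krull, see \cite[Section 10.1]{BCR}.) If a field $E\supseteq\RR$ has a place $E\to\RR\cup\{\infty\}$ that is the identity on $\RR$, then $E$ has an ordering in which the valuation ring is the convex hull of $\RR$.
\item[(V3)] (Robinson, see \cite{vdD}.) The theory of algebraically closed, nontrivially valued fields eliminates quantifiers. Thus two such fields with a common valued subfield $E$ satisfy the same first order sentences with parameters in $E$.
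\end{itemize}

\section{Non-SOS certificates for nonnegative polynomials}\label{sec:pos}

Two identities will take the place of squares. Let $M$ be a symmetric matrix over a commutative $\RR$-algebra, let $e$ be a real vector, and put $\mu=e^\T Me$. For $k\ge2$, define real matrices $V_-$ and $V_k$ by
\[
V_-w=w\otimes e-e\otimes w,\qquad V_kw=\sum_{i=1}^k e^{\otimes(i-1)}\otimes w\otimes e^{\otimes(k-i)}.
\]
Expanding gives
\begin{align}
V_-^\T M^{\otimes2}V_-&=2\,(\mu M-Mee^\T M),\label{eq:anti}\\
V_k^\T M^{\otimes k}V_k&=k\mu^{k-1}M+k(k-1)\mu^{k-2}Mee^\T M.\label{eq:sym}
\end{align}

\subsection{A Nullstellensatz for Kronecker powers}

Elements of $\mH$ retain some positivity at complex points where $G$ is nearly positive semidefinite. For $\varepsilon>0$, put
\[
\K_\varepsilon:=\{z\in\CC^n\mid \varepsilon\re G(z)\pm\im G(z)\succeq0\},
\]
where real and imaginary parts are taken entrywise and both signs are required. These sets increase with $\varepsilon$, and $\K_\varepsilon\cap\RR^n=\K$.

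\begin{lemma}\label{lem:sector}
Let $s\in\mH$. For all small $\varepsilon>0$, we have $\re s(z)\ge\frac12|s(z)|$ on $\K_\varepsilon$.
\end{lemma}
\begin{proof}
Let $z\in\K_\varepsilon$ and $X=\re G(z)$. Then $X\succeq0$ and $\im G(z)=X^{1/2}EX^{1/2}$, where $E$ is real symmetric and $\|E\|\le\varepsilon$. Diagonalizing $E$ gives $G(z)=\sum_j(1+i\theta_j)y_jy_j^\T$ with real vectors $y_j$ and $|\theta_j|\le\varepsilon$. If $s$ involves Kronecker powers up to $m$, then $s(z)$ is a nonnegative combination of products of at most $m$ numbers $1+i\theta_j$. For $m\varepsilon\le\pi/3$, all these products have arguments in $[-\pi/3,\pi/3]$.
\end{proof}

We shall show that such points are the only obstruction to finding elements of $\mH$ in an ideal. Call a prime ideal $\fp\subset\RR[x]$ \emph{admissible} if $a,a'\in\mH$ and $a+a'\in\fp$ imply $a\in\fp$. We fix an admissible $\fp$ up to and including Proposition~\ref{prop:points}. Let $F$ be the fraction field of $\RR[x]/\fp$ and $\overline F$ its algebraic closure. We regard $G$ as a matrix over $F$, and put
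\[
P:=\{a/a'\in F\mid a,a'\in\mH,\ a'\notin\fp\}.
\]
This semiring contains the inverses of its nonzero elements. Admissibility gives $-1\notin P$, so a sum of elements of $P$ is zero only if every term is zero. The passage from such a semiring to a place through its bounded elements is classical; compare \cite{Du}.

\begin{lemma}\label{lem:place}
There is a place $\lambda:\overline F\to\CC\cup\{\infty\}$, equal to the identity on $\RR$, such that $\lambda(t)\in[0,1]$ whenever $t,1-t\in P$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{h\in F\mid N\pm h\in P\text{ for some }N\in\N\}$. This is an $\RR$-algebra, and $P\cap\mathcal B$ is an Archimedean semiring in it that does not contain $-1$. Theorem~\ref{th:BSS}, with $a=1$ and $f=-1$, yields a homomorphism $\mathcal B\to\RR$ that is nonnegative on $P\cap\mathcal B$. Extend it by (V1). If $t,1-t\in P$, then both lie in $P\cap\mathcal B$.
\end{proof}

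Let $\mC$ be the set of square matrices over $F$, of any size, that are finite sums of matrices $a\,V^\T G^{\otimes k}V$ with $a\in P$ and $V$ real. It is closed under sums, Kronecker products, multiplication by $P$, and the maps $M\mapsto V^\T MV$ with $V$ real. Its $1\times1$ elements are exactly the elements of $P$.

\begin{lemma}\label{lem:chol}
Every $M\in\mC$ of rank $r$ can be written as $M=\sum_{j=1}^r\rho_j\rho_j^\T$, with vectors $\rho_j$ over $\overline F$, so that $\rho_j\rho_j^\T+\delta M\in\mC$ for all $j$ and all real $\delta>0$.
\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. If $M\ne0$, there is a real vector $e$ with $\mu=e^\T Me\neq0$, and $\mu\in P$. Put $\rho_1=Me/\sqrt\mu$ and $\Pi=\rho_1\rho_1^\T$. By \eqref{eq:sym}, $\Pi+M/(k-1)\in\mC$ for all $k\ge2$. Hence $\Pi+\delta M\in\mC$ for all $\delta>0$.

The matrix $M'=M-\Pi$ has rank $r-1$, and it lies in $\mC$ by \eqref{eq:anti}. Let $\rho_2,\ldots,\rho_r$ be the vectors given by induction for $M'$. For $j\ge2$,
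\[
\rho_j\rho_j^\T+2\delta M=(\rho_j\rho_j^\T+\delta M')+\delta(\Pi+M)\in\mC.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:chol} to $G$, and add zero vectors if necessary. We obtain a $q\times q$ matrix $R=[\rho_1,\ldots,\rho_q]$ over $\overline F$ with $G=RR^\T$. Let $T$ be a $q\times q$ matrix of new indeterminates. The next lemma says that $RT$ behaves at $\lambda$ like a real matrix. Translation by a generic group element is a standard device for valuations; compare \cite{LV}.

\begin{lemma}\label{lem:real}
Let $h$ be a real polynomial in the entries of a $q\times q$ matrix, with $h(RT)\ne0$. Then there is $s\in P\setminus\{0\}$ such that $\lambda$ takes finite real values, not all zero, on the coefficients of $h(RT)/\sqrt s\in\overline F[T]$.
\end{lemma}
\begin{proof}
Let $Y$ be another matrix of indeterminates. We first find finitely many real vectors $v_i\in\RR^{q^{k_i}}$ with the following property:
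\begin{itemize}
\item[$(*)$] The coefficients of $h(YT)$, as a polynomial in $T$, span the same subspace of $\RR[Y]$ as the entries of the row vectors $v_i^\T Y^{\otimes k_i}$.
\end{itemize}
Different homogeneous parts of $h$ contribute different degrees in $T$, so for this purpose we may assume that $h$ is homogeneous of degree $k$. The real span $\mathfrak A$ of the matrices $X^{\otimes k}$, $X\in\RR^{q\times q}$, is an algebra closed under transposition. Write $h(Y)=\tr(QY^{\otimes k})$. Replacing $Q$ by its orthogonal projection, we may take $Q\in\mathfrak A$. The span of the coefficients of $h(YT)$ equals the span of the polynomials $h(YX)$ with $X$ real, that is,
\[
\{\tr(QY^{\otimes k}D)\mid D\in\mathfrak A\}.
\]
For real values of $Y$, the matrix $QY^{\otimes k}$ lies in $\mathfrak A$. So an arbitrary real matrix $D$ gives the same trace as its projection onto $\mathfrak A$. The displayed space is therefore spanned by the entries of $QY^{\otimes k}$, and the rows of $Q$ satisfy $(*)$.

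The entries of $v_i^\T R^{\otimes k_i}$ are
\[
p_{i,\alpha}=v_i^\T(\rho_{\alpha_1}\otimes\cdots\otimes\rho_{\alpha_{k_i}}),\qquad\alpha\in\{1,\ldots,q\}^{k_i}.
\]
Put $s=\sum_{i,\alpha}p_{i,\alpha}^2=\sum_iv_i^\T G^{\otimes k_i}v_i\in P$, and consider the following polynomials in $\delta$:
\[
s_{i,\alpha}(\delta)=v_i^\T\Big(\bigotimes_{j=1}^{k_i}\big(\rho_{\alpha_j}\rho_{\alpha_j}^\T+\delta G\big)\Big)v_i .
\]
We have $s_{i,\alpha}(0)=p_{i,\alpha}^2$. For real $\delta>0$, Lemma~\ref{lem:chol} gives $s_{i,\alpha}(\delta)\in P$, and
\[
\sum_{i,\alpha}(1+q\delta)^{-k_i}s_{i,\alpha}(\delta)=s.
\]
If $s=0$, then all $s_{i,\alpha}(\delta)$ vanish for $\delta>0$, and hence all $p_{i,\alpha}$ vanish. By $(*)$, this gives $h(RT)=0$. So $s\ne0$.

By Lemma~\ref{lem:place}, $\lambda(s_{i,\alpha}(\delta)/s)\in\RR_+$ for every $\delta>0$. Lagrange interpolation shows that $\lambda$ is finite on the coefficients of $s_{i,\alpha}(\delta)/s$. Letting $\delta\to0$, we get $\lambda(p_{i,\alpha}^2/s)\in\RR_+$. Thus the values $\lambda(p_{i,\alpha}/\sqrt s)$ are real, and their squares add up to $1$. The assertion now follows from $(*)$.
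\end{proof}

\begin{proposition}\label{prop:points}
Let $\fp$ be admissible, let $b\in\RR[x]\setminus\fp$, and let $\varepsilon>0$. Then $\fp$ has a complex zero $z\in\K_\varepsilon$ with $b(z)\neq0$.
\end{proposition}
\begin{proof}
Applying $\lambda$ to coefficients defines the Gauss extension $\lambda_1:\overline F(T)\to\CC(T)\cup\{\infty\}$. Substituting the entries of $I_q$ for those of $T$, one at a time, defines a place $\lambda_2:\CC(T)\to\CC\cup\{\infty\}$, which maps $\RR(T)$ into $\RR\cup\{\infty\}$. Equip $\overline F(T)$ with the valuation of $\lambda'=\lambda_2\circ\lambda_1$. It is nontrivial, since $\lambda'(T-I_q)=0$.

Put $R_1=RT$, and let $E$ be the field generated over $\RR$ by the entries of $R_1$. By Lemma~\ref{lem:real}, each nonzero element of $E$ is a product of $\sqrt s/\sqrt{s'}$, where $s,s'\in P\setminus\{0\}$, and an element that $\lambda_1$ maps into $\RR(T)\setminus\{0\}$. Since $\lambda(s/(s+s'))\in[0,1]$, the value $\lambda(\sqrt s/\sqrt{s'})$ is real or infinite. Hence
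\[
\lambda'(E)\subseteq\RR\cup\{\infty\}.
\]
Order $E$ as in (V2), and embed it in a non-Archimedean real closed field $\mathsf R$. Equip $\mathsf R(i)$ with the valuation ring consisting of the elements whose modulus is bounded by a real number. Then $E$ is a valued subfield of both $\overline F(T)$ and $\mathsf R(i)$.

Let $h_1,\ldots,h_l$ generate $\fp$. Consider this sentence with parameters in $E$: there exist a point $z$ and a symmetric matrix $\Xi$, with entries in the maximal ideal, such that
\[
h_1(z)=\cdots=h_l(z)=0,\qquad b(z)\neq0,\qquad G(z)=R_1(I_q+\Xi)R_1^\T .
\]
It holds in $\overline F(T)$, with $z$ the class of $x$ modulo $\fp$ and $\Xi=(T^\T T)^{-1}-I_q$. So it holds in a valued algebraic closure of $\overline F(T)$, and by (V3) it holds in $\mathsf R(i)$.

In $\mathsf R(i)$, the entries of $R_1$ belong to $\mathsf R$ and those of $\Xi$ are infinitesimal. Therefore
\[
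\varepsilon\re G(z)\pm\im G(z)=R_1\big(\varepsilon I_q+\varepsilon\re\Xi\pm\im\Xi\big)R_1^\T\succeq0 .
\]
The conditions required of $z$ in the proposition form a semialgebraic system in $(\re z,\im z)$ with real coefficients. We have solved it over $\mathsf R$, so it has a solution over $\RR$ by Tarski's transfer principle.
\end{proof}

We can now prove the Nullstellensatz.

\begin{theorem}\label{th:null}
Let Assumption~\ref{as:gen} hold, let $\mI\subseteq\RR[x]$ be an ideal, and let $b\in\mH(G)$. The following are equivalent.
\begin{enumerate}
\item[\upshape(i)] $b^N+s\in\mI$ for some $N\in\N$ and $s\in\mH(G)$.
\item[\upshape(ii)] For some $\varepsilon>0$, the polynomial $b$ vanishes at every complex zero of $\mI$ in $\K_\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). For small $\varepsilon$ and any zero $z\in\K_\varepsilon$ of $\mI$, Lemma~\ref{lem:sector} gives $\frac12|b(z)|^N\le\re(b^N+s)(z)=0$. This proves (ii).

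Assume that (i) fails. Then $\mI$ is disjoint from the multiplicative set $\mathcal M=\{b^N+s\mid N\in\N,\ s\in\mH\}$. Let $\fp\supseteq\mI$ be maximal among the ideals disjoint from $\mathcal M$. It is prime, and $b\notin\fp$. Suppose that $a,a'\in\mH$ satisfy $a+a'\in\fp$ and $a\notin\fp$. By maximality and Assumption~\ref{as:gen}, there are $t\in\mathcal M$ and $g_1,g_2\in\mH$ with $t\equiv a(g_1-g_2)$ modulo $\fp$. Then $t+ag_2+a'g_1\in\mathcal M\cap\fp$, a contradiction. So $\fp$ is admissible, and Proposition~\ref{prop:points} shows that (ii) fails.
\end{proof}

\begin{remark}
For $G=\diag(x_1,\ldots,x_n)$ and $b=x_1\cdots x_n$, Theorem~\ref{th:null} is known. It is the theorem of Einsiedler and Tuncel \cite{ET}, combined with the description of the closure of a coamoeba in \cite{NS}.
\end{remark}

\begin{corollary}\label{cor:stengle}
Let Assumption~\ref{as:gen} hold, let $b\in\mH(G)$, and let $f\in\RR[x]$. An identity
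\begin{equation}\label{eq:stengle}
\sigma f=b^N+\tau,\qquad N\in\N,\quad\sigma,\tau\in\mH(G)[f^2],
\end{equation}
exists if and only if, for some $\varepsilon>0$, we have $b(z)=0$ at every $z\in\K_\varepsilon$ with $|\im f(z)|\le-\varepsilon\re f(z)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:null} to the zero ideal and the matrix $\diag(G,-f)$. The cone of this matrix is $\mH[-f]=\mH[f^2]-f\,\mH[f^2]$.
\end{proof}

\subsection{The linear case}

In this subsection, $G(x)=A_0+\sum_ix_iA_i$, and $\K$ has nonempty interior and contains no line. Then $A_1,\ldots,A_n$ are linearly independent, so Assumption~\ref{as:gen} holds. The kernel of $G$ at an interior point is annihilated by all the $A_i$. Removing it changes neither $\K$ nor $\mH$, so we assume that $\inte\K=\{x\mid G(x)\succ0\}$. By linearity,
\begin{equation}\label{eq:tube}
z\in\K_\varepsilon\iff\re z\pm\varepsilon^{-1}\im z\in\K .
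\end{equation}
This lets us restate the condition of Corollary~\ref{cor:stengle} using only real points.

\begin{definition}
A polynomial $f$ is \emph{doubling} on $\K$ if there is $\gamma>0$ such that
\[
0\le f(x)\le\gamma f\Big(\frac{x+y}2\Big)\qquad\text{for all }x,y\in\K.
\]
\end{definition}

Every element of $\mH$ is doubling, because $0\preceq G(x)\preceq2G(\frac{x+y}2)$ implies $G(x)^{\otimes k}\preceq2^kG(\frac{x+y}2)^{\otimes k}$. A doubling polynomial that vanishes at the midpoint of a segment in $\K$ vanishes on the whole segment. In particular, a nonzero doubling polynomial is positive on $\inte\K$.

\begin{lemma}\label{lem:doubling}
{\upshape(i)} If $f$ is doubling, then $|f(z)-f(\re z)|\le\frac12f(\re z)$ on $\K_\varepsilon$ for all small $\varepsilon>0$.

{\upshape(ii)} If $f\ge0$ on $\K$ and $f$ divides a nonzero element of $\mH$, then $f$ is doubling.
\end{lemma}
\begin{proof}
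We may assume $f\ne0$. Let $d=\deg f$ and $\varepsilon\le1$.

(i) For $z\in\K_\varepsilon$, put $g(t)=f(\re z+t\varepsilon^{-1}\im z)$. By \eqref{eq:tube}, $0\le g\le\gamma g(0)$ on $[-1,1]$. So the coefficients of $g$ are bounded in modulus by $\gamma'g(0)$, where $\gamma'$ depends only on $\gamma$ and $d$. Hence $|f(z)-f(\re z)|=|g(i\varepsilon)-g(0)|\le d\gamma'\varepsilon f(\re z)$.

(ii) Apply (i) to the given element of $\mH$. We obtain $\varepsilon$ such that $f$ has no zero $z\in\K_\varepsilon$ with $\re z\in\inte\K$. For $x,y\in\inte\K$, put $g(t)=f(\frac{x+y}2+t\frac{x-y}2)$. By \eqref{eq:tube}, $g$ has no complex zero with $|t|\le\varepsilon/2$. Factoring $g$ gives $g(1)\le(1+2/\varepsilon)^dg(0)$. This inequality extends to all $x,y\in\K$ by continuity.
\end{proof}

\begin{theorem}\label{th:doubling}
Let $G$ be linear, and let $\K$ have nonempty interior and contain no line. For $b\in\mH(G)\setminus\{0\}$ and $f\in\RR[x]$, the following are equivalent.
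\begin{enumerate}
\item[\upshape(i)] There is an identity \eqref{eq:stengle}.
\item[\upshape(ii)] $f\ge0$ on $\K$, and $f$ divides $b^N+s$ for some $N\in\N$ and $s\in\mH(G)$.
\item[\upshape(iii)] $f$ is doubling on $\K$, and $Z(f)\subseteq Z(b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (i) holds, then $f>0$ on $\inte\K$, since $b>0$ there. Reducing \eqref{eq:stengle} modulo $f$ gives (ii). Lemma~\ref{lem:doubling}(ii) shows that (ii) implies (iii).

Assume (iii), and choose $\varepsilon$ as in Lemma~\ref{lem:doubling}(i) for both $f$ and $b$. Let $z\in\K_\varepsilon$ satisfy $\re f(z)\le0$. Then $f(\re z)=0$, so $b(\re z)=0$, and so $b(z)=0$. Corollary~\ref{cor:stengle} gives (i).
\end{proof}

With $b=\det G$, condition (iii) says just that $f$ is nonzero and doubling. With $b=1$, it says that $f$ is positive and doubling. On unbounded sets, positivity alone is not enough, as $(x_1-x_2)^2+1$ on $\RR^2_+$ shows. The powers of $f^2$ in \eqref{eq:stengle} cannot be dropped either.

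\begin{example}
Let $G=\diag\big(x_1,\big[\begin{smallmatrix}1&x_2\\x_2&x_3\end{smallmatrix}\big]\big)$ and $f=x_1^2-x_1x_2+x_3$. Then
\[
2(x_1^2+x_3)f=x_1^4+x_3^2+x_1^2x_3+x_1^2(x_3-x_2^2)+f^2
\]
is an identity \eqref{eq:stengle} with $b=x_1$. However, $sf=s'$ has no solution with nonzero $s,s'\in\mH$. To see this, substitute $(x_2,x_3)=(t,2t^2)$. A nonzero element of $\mH$ becomes a nonzero polynomial $\sum_kp_k(t)x_1^k$ with all $p_k\ge0$ on $\RR$. Each nonzero $p_k$ has even order at $0$, so the lowest homogeneous part of this polynomial is even in $t$. But $f$ becomes $x_1^2-x_1t+2t^2$, which is not even in $t$.
\end{example}

On a compact set, the divisibility in Theorem~\ref{th:doubling}(ii) allows us to pass from approximate representations to an exact one without any multiplier. This gives our main result.

\begin{theorem}\label{th:main}
Let $G$ be linear, and let $\K$ be compact with nonempty interior. Let $f\ge0$ on $\K$, and let $\fa$ be the ideal generated by the elements of $\mH(G)$ that vanish on $Z(f)$. Then $f\in\mH(G)$ if and only if $f\in\mH(G)+\fa^k$ for every $k\ge1$.
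\end{theorem}
\begin{proof}
Only sufficiency needs proof, and we may assume $f\ne0$. Choose finitely many generators of $\fa$ in $\mH$, and let $b$ be their sum. Then $\fa^k\subseteq O(b^k)$. So there are constants $c_k\ge0$ with
\[
f+c_kb^k\in\mH\qquad(k\ge1).
\]
Write $f=s_1+h$ with $s_1\in\mH$ and $h\in\fa$. Then $s_1$ vanishes on $Z(f)$, so $f\in\fa\subseteq O(b)$. It follows that $b\neq0$ and $Z(b)=Z(f)$.

The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $L\ge1$ and $c>0$ with $b^L\le cf$ on $\K$. Hence
\[
f\le f+c_Lb^L\le(1+cc_L)f\qquad\text{on }\K.
\]
The middle term is doubling, and therefore so is $f$. By Theorem~\ref{th:doubling}, $fg=b^N+s$ for some $g\in\RR[x]$, $N\in\N$ and $s\in\mH$. Put
\[
a=f+(c_{N+1}+1)b^{N+1}\in\mH,\qquad\mI=O(a).
\]
Then $Z(a)=Z(f)$. Since $a\pm b^{N+1}\in\mH$, the ideal $\mI$ contains $b^{N+1}$. Hence it contains $f$, and also $fg=b^N+s$. Choose $c'>0$ with $c'a-b^N-s\in\mH$. Then $c'a\pm b^N\in\mH$, so $b^N\in\mI$.

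Now let $u$ and $\psi$ be as in Corollary~\ref{cor:BSS}. Since $b(u)=0$, we have $b^{N+1}\in\fm_u\mI$. Thus $\psi(f)=\psi(a)=1$, and the corollary gives $f\in\mH$.
\end{proof}

To make the criterion explicit, we compute the ideal $\fa_u$ generated by $\mH\cap\fm_u$ for a point $u\in\K$. This computation is valid for nonlinear $G$ too. After a constant congruence,
\begin{equation}\label{eq:block}
G=\begin{bmatrix}A&B\\B^\T&C\end{bmatrix},\qquad G(u)=\begin{bmatrix}I_r&0\\0&0\end{bmatrix}.
\end{equation}
Let $(C)$ be the ideal generated by the entries of $C$. Let $J_u$ be the ideal generated by the entries of $B$ and $C$, that is, by the entries of $G(x)w$ for $w\in\ker G(u)$.

\begin{lemma}\label{lem:au}
For any $G$ and $u\in\K$, we have $\fa_u=(C)+J_u^2$. If $G$ is linear, then $J_u=\fm_u$ if and only if $u$ is an extreme point of $\K$.
\end{lemma}
\begin{proof}
The elements of $\mH\cap\fm_u$ are the sums of terms $v^\T G^{\otimes k}v$ with $v\in\ker G(u)^{\otimes k}$. By polarization, $\fa_u$ is generated by the products $G_{\alpha_1\beta_1}\cdots G_{\alpha_k\beta_k}$ in which $\alpha_i>r$ and $\beta_j>r$ for some $i,j$. Such a product lies in $(C)$ if $i=j$, and in $J_u^2$ otherwise. The cases $k=1,2$ supply generators of $(C)$ and $J_u^2$.

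If $G$ is linear, then $J_u$ is generated by affine functions. So $J_u\ne\fm_u$ if and only if $\sum_ih_iA_i$ annihilates $\ker G(u)$ for some real $h\neq0$. This holds if and only if $u\pm th\in\K$ for small $t>0$.
\end{proof}

The next corollary is the analogue for $\mH(G)$ of Scheiderer's local--global principle \cite{Sch}.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{th:main}, let $Z(f)$ be finite. Then $f\in\mH(G)$ if and only if $f\in\mH(G)+\fm_u^k$ for all $u\in Z(f)$ and $k\ge1$.
\end{corollary}
\begin{proof}
Again only sufficiency needs proof. Fix $k>\deg f$, and for $u\in Z(f)$ choose $s_u\in\mH$ with $f\equiv s_u$ modulo $\fm_u^k$. Suppose that $u$ is the midpoint of a nontrivial segment in $\K$. Then $s_u$ vanishes on the segment. So the restriction of $f$ vanishes to order $k$ at $u$, and hence identically, which is impossible. Thus $u$ is extreme, and $\fm_u^2\subseteq\fa_u$ by Lemma~\ref{lem:au}. It follows that $\fa\supseteq\prod_u\fm_u^2$. It also follows that some $b_u\in\mH$ has $Z(b_u)=\{u\}$, for instance a sum of generators of $\fa_u$.

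Put $p_u=\prod_{v\in Z(f)\setminus\{u\}}b_v^k$, and choose a polynomial $g_u$ with $g_up_u\equiv1$ modulo $\fm_u^k$. After adding a large multiple of $\|x-u\|^{2k}$, we have $g_u>0$ on $\K$, so $g_u\in\mH$. Then $\sum_ug_up_us_u$ lies in $\mH$ and is congruent to $f$ modulo $\bigcap_u\fm_u^k=\prod_u\fm_u^k$. Since $k$ can be arbitrarily large, Theorem~\ref{th:main} applies.
\end{proof}

\subsection{The nonlinear case}

We now allow any $G$ satisfying Assumption~\ref{as:arch}. Theorem~\ref{th:main} fails in this generality, even for dilated diagonal matrices.

\begin{example}
Let $f=(x_2-x_1)^2+x_1^4$ and $g=(1+x_1)f/4$. Put
\[
G=\diag(x_1,x_2,g,1-x_1,1-x_2,1-g).
\]
Then $\K=[0,1]^2$, $Z(f)=\{0\}$ and $\fa=\fm_0$. The polynomial $p_k=(1+x_1^{2k+1})/(1+x_1)$ is positive on $\K$. So $4gp_k\in\mH$, and $4gp_k\equiv f$ modulo $\fm_0^k$.

Suppose that $f\in\mH$. Then $f=s+gh$ with $h\in\RR[x]$ and $s\in\mH(\diag(x_1,x_2,1-x_1,1-x_2))$, and so $f$ divides $s$. The points $(2t,0)$ and $(0,2t)$, with $t\to0$, show that $f$ is not doubling on the square. By Lemma~\ref{lem:doubling}(ii), $s=0$. Then $g$ divides $f$, which is false.
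\end{example}

We therefore impose second order conditions at the zeros, as is done for SOS certificates in \cite{HN,Mar,Nie}. With the notation \eqref{eq:block}, put
\[
S=C-B^\T A^{-1}B,\qquad W_u=\{h\in\RR^n\mid DC(u)h=0\},
\]
where $DC(u)$ is the derivative of $C$ at $u$. Near $u$, the set $\K$ is defined by $S\succeq0$.

\begin{definition}
A zero $u\in Z(f)$ is \emph{regular} if there is a matrix $U\succ0$ of size $q-r$ such that $\mathcal L=f-\langle U,S\rangle$ satisfies $\nabla\mathcal L(u)=0$ and $\nabla^2\mathcal L(u)$ is positive definite on $W_u$. If $r=q$, we take $\mathcal L=f$ and $W_u=\RR^n$.
\end{definition}

These are the usual first order, strict complementarity and second order sufficient conditions of semidefinite optimization. Constraint nondegeneracy, which says that $DC(u)$ maps onto the symmetric matrices, is not part of the definition.

\begin{proposition}\label{prop:local}
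Let $u$ be a regular zero of $f\in\fa_u$. Suppose that the gradients at $u$ of the entries of $B$ and $C$ span $\RR^n$. Let $\psi\neq0$ be a linear functional on $\fa_u$ that is nonnegative on $\mH\cap\fm_u$ and vanishes on $\fm_u\fa_u$. Then $\psi(f)>0$.
\end{proposition}
\begin{proof}
Assume $u=0$. Pass to the local ring at $0$, which does not change $\fa_u/\fm_u\fa_u$, and keep the same names for the ideals. Nakayama's lemma gives $J_u=\fm_u$, so $\fa_u=(C)+\fm_u^2$. Thus $\psi$ vanishes on $\fm_u(C)+\fm_u^3$, and it is determined by the two matrices
\[
X=[\psi(x_ix_j)]\qquad\text{and}\qquad\psi(S)=[\psi(S_{ij})].
\]
They are not both zero. For every entry $c$ of $C$ and every $j$, we have $\psi(x_jc)=0$, so $X\nabla c(0)=0$. Hence the range of $X$ lies in $W_u$.

For $w\in\RR^{q-r}$, let $V=\big[\begin{smallmatrix}I_r&0\\0&w\end{smallmatrix}\big]$. Then $\det A\cdot w^\T Sw=\det(V^\T GV)\in\mH\cap\fm_u$. Since $\det A(0)=1$, we get $\psi(S)\succeq0$.

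Next we show that $X\succeq0$. If $r=0$, then $W_u=\{0\}$ and $X=0$. Let $r\ge1$, let $e_1,\ldots,e_q$ be the standard basis, and let $\ell$ be a linear form. Modulo $\fm_u^2$, the form $\ell$ is the sum of a linear combination of entries of $C$ and a polynomial $\ell'=\sum_{j=1}^rw_j^\T Ge_j$ with $w_j\in\ker G(0)$. Therefore $\psi(\ell^2)=\psi(\ell'^2)$. Put
\[
M=G^{\otimes r},\qquad e=e_1\otimes\cdots\otimes e_r,\qquad
w=\sum_{j=1}^re_1\otimes\cdots\otimes e_{j-1}\otimes w_j\otimes e_{j+1}\otimes\cdots\otimes e_r.
\]
Then $e^\T Me\equiv1$ modulo $\fm_u$, $w^\T Me\equiv\ell'$ modulo $\fm_u^2$, and $w^\T Mw\in\mH\cap\fm_u$. The polynomial $(V_kw)^\T M^{\otimes k}(V_kw)$ also lies in $\mH\cap\fm_u$. Applying $\psi$ to it and using \eqref{eq:sym}, we obtain
\[
\psi(w^\T Mw)+(k-1)\psi(\ell^2)\ge0\qquad\text{for all }k\ge2.
\]
Letting $k\to\infty$ gives $\psi(\ell^2)\ge0$, as required.

Finally, Taylor expansion of $\mathcal L$ gives
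\[
\psi(f)=\langle U,\psi(S)\rangle+\tfrac12\langle\nabla^2\mathcal L(0),X\rangle.
\]
By regularity, both terms are nonnegative and at least one is positive.
\end{proof}

\begin{theorem}\label{th:regular}
Let Assumption~\ref{as:arch} hold. Let $f\ge0$ on $\K$ have finitely many zeros in $\K$, all of them regular.
\begin{enumerate}
\item[\upshape(i)] If $J_u=\fm_u$ for every $u\in Z(f)$, then $f\in\mH(G)$.
\item[\upshape(ii)] If $Z(f)=\{u\}$ and $DC(u)$ is surjective, then $f\in\mH(G)$ if and only if $f\in(C)+J_u^2$.
\item[\upshape(iii)] If $G$ is linear, then $f\in\mH(G)$ if and only if every point of $Z(f)$ is an extreme point of $\K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $u\in Z(f)$. Since $\nabla\mathcal L(u)=0$, we have $f\in(C)+\fm_u^2=\fa_u$. The ideals $\fa_u$ are pairwise comaximal, so $f$ lies in $\mI=\prod_u\fa_u$, where the empty product is $\RR[x]$. This ideal has finitely many generators in $\mH$. Their sum $a$ satisfies $\mI\subseteq O(a)$ and $Z(a)=Z(f)$.

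Let $u$ and $\psi$ be as in Corollary~\ref{cor:BSS}. The ideal $\prod_{v\ne u}\fa_v$ is generated by elements of $\mH$ and is not contained in $\fm_u$. So it contains some $p\in\mH$ with $p(u)=1$. The functional $h\mapsto\psi(ph)$ on $\fa_u$ extends $\psi$ and satisfies the hypotheses of Proposition~\ref{prop:local}. Hence $\psi(f)>0$, and $f\in\mH$.

(ii) Necessity follows from Lemma~\ref{lem:au}. Conversely, let $f\in(C)+J_u^2$. Modulo $\fm_u(C)+\fm_u^3$, we have $f\equiv\langle U',C\rangle+Q(B)$, with a constant symmetric matrix $U'$ and a quadratic form $Q$. Comparing gradients and using surjectivity gives $U'=U$. Consequently $h^\T\nabla^2\mathcal L(u)h=0$ whenever $DB(u)h=0$ and $DC(u)h=0$. Regularity forces $h=0$. So the spanning hypothesis of Proposition~\ref{prop:local} holds, and the proof of (i) applies with $\mI=\fa_u$.

(iii) Sufficiency follows from (i) and Lemma~\ref{lem:au}. If $f\in\mH$, then $f$ is doubling, so a zero that is not extreme would lie on a segment of zeros.
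\end{proof}

\section{Applications to exactness of the semidefinite relaxations}\label{sec:app}

Let $G$ be linear and let $\K$ be compact with nonempty interior. As before, we may assume that $G\succ0$ on $\inte\K$. Let $\mH_m(G)$ be the part of \eqref{eq:H} that uses Kronecker powers up to $m$. To approximate $f^\star=\min_{\K}f$, Guo \cite[Section 4]{Guo} proposed the semidefinite programs
\[
f_m^\star:=\sup\{t\in\RR\mid f-t\in\mH_m(G)\}.
\]
The hierarchy is \emph{exact} if $f_m^\star=f^\star$ for some $m$. The cone $\mH_m(G)$ is closed, because evaluation at an interior point bounds the matrices $\Lambda_k$. So exactness is equivalent to $f-f^\star\in\mH(G)$, and Theorem~\ref{th:main} characterizes it for every objective. For generic objectives, the characterization is geometric.

\begin{theorem}\label{th:generic}
Let $G$ be linear, let $\K$ be compact with nonempty interior, and let $f\in\RR[x]$. For Lebesgue almost every $c\in\RR^n$, the hierarchy for $f_c=f+c^\T x$ is exact if and only if every minimizer of $f_c$ on $\K$ is an extreme point of $\K$. In particular, if $f$ is concave on $\K$, then the hierarchy is exact for almost every $c$.
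\end{theorem}
\begin{proof}
We show, by a standard stratification argument, that for almost every $c$ the polynomial $f_c-f_c^\star$ has finitely many zeros in $\K$, all of them regular.

Partition $\K$ into finitely many smooth semialgebraic manifolds $\mathcal N$, on each of which $\operatorname{rank}G(u)$ and $\dim W_u$ are constant. For $u\in\mathcal N$, the Schur complement $S$ vanishes on $\mathcal N$ near $u$. Since $DS(u)=DC(u)$, the tangent space satisfies $T_u\mathcal N\subseteq W_u$. Consider the convex cone
\[
\Gamma_u=\{\nabla\langle U,C\rangle\mid U\succeq0\}
=\{(\langle\Lambda,A_i\rangle)_{i=1}^n\mid\Lambda\succeq0,\ \Lambda G(u)=0\}.
\]
It spans $W_u^\perp$, and its relative interior is the image of the matrices $U\succ0$. By Slater's condition, $\nabla f(u)+c\in\Gamma_u$ at every minimizer $u$ of $f_c$.

Take the pairs $(u,y)$, with $u\in\mathcal N$ and $y\in\Gamma_u$, for which $W_u\neq T_u\mathcal N$ or $y$ is not in the relative interior of $\Gamma_u$. They form a semialgebraic set whose fibres over $\mathcal N$ have dimension less than $n-\dim\mathcal N$. Its image under $(u,y)\mapsto y-\nabla f(u)$ therefore has measure zero, and we exclude the vectors $c$ in this image. By Sard's theorem \cite[Section 1.7]{GP}, for almost every $c$ all critical points of each restriction $f_c|_{\mathcal N}$ are nondegenerate. We exclude the other vectors $c$ as well.

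For a remaining $c$, let $u\in\mathcal N$ be a minimizer. There is $U\succ0$ such that $\mathcal L=f_c-f_c^\star-\langle U,S\rangle$ has zero gradient at $u$. On $\mathcal N$ near $u$, we have $\mathcal L=f_c-f_c^\star$. So the restriction of $\nabla^2\mathcal L(u)$ to $W_u=T_u\mathcal N$ is the Hessian of $f_c|_{\mathcal N}$, which is positive definite. Thus $u$ is regular. The minimizers in each $\mathcal N$ form a discrete semialgebraic set, so there are finitely many.

Theorem~\ref{th:regular}(iii) now gives the first assertion. A concave function that attains its minimum at the midpoint of a segment is constant on that segment. Hence, if it has finitely many minimizers, they are all extreme points.
\end{proof}

\begin{remark}
No genericity is required of the pencil $G$. For example, taking $f=\|x\|^2$ shows that, for almost every $p\in\RR^n$, the hierarchy computes the squared distance from $p$ to $\K$ at a finite level if and only if the point of $\K$ nearest to $p$ is extreme.
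\end{remark}

\section{Conclusions}\label{sec:con}

On a compact spectrahedron, membership of a nonnegative polynomial in the Kronecker cone is decided along its zero set. At regular zeros, the only requirement is extremality, so the facial obstruction found in \cite{Guo} is generically the only obstruction to exactness. With multipliers, compactness is unnecessary, and the doubling inequality describes the polynomials that can be certified.

Our proofs are not constructive and give no bound on the Kronecker powers needed. It would be useful to bound the level of exactness in terms of the second order data at the minimizers. For nonlinear $G$, Corollary~\ref{cor:stengle} characterizes certificates with multipliers, but we do not have a multiplier-free criterion for arbitrary zero sets.

\end{document}
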